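\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\bf R}}
\newcommand{\bfE}{{\bf E}}
\newcommand{\bfP}{{\bf P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Gram}{\operatorname{Gram}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\pf}[1]{\medskip\noindent{\it #1:}\par\smallskip\noindent}
\newcommand{\epf}{\hfill$\Box$\par\medskip}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\title{Extra colours and the number of ground states\\ in a Gaussian Potts-Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the finite-volume ground states of the mean-field $q$-state Potts-Hopfield model with $m$ Gaussian patterns, for fixed $q\geq4$ and $m\geq3$ and a large number $N$ of sites. All but a few sites take one of three colours. The number of remaining sites converges in law to an explicit negative binomial variable, and we identify the limit law of their colouring. Almost surely the number of ground states takes each of the values $q!/(q-k)!$, $3\leq k\leq\min(q,m+1)$, for infinitely many $N$, and eventually takes no other value. If $m\to\infty$ after $N\to\infty$, it equals $q!$ with probability tending to one. This replaces the count $q(q-1)$ given by van Enter and Schaap. The proofs use the recently established propeller theorem.
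\end{abstract}

\section{Introduction}

In this paper we determine how many ground states the Gaussian Potts-Hopfield model has in a large finite volume. The model was introduced by van Enter and Schaap \cite{vES} as a $q$-state version of the Ising model of \cite{BvEN}. The law of its $m$ patterns is rotation invariant, and in each volume the fluctuations of the disorder select one orientation. For Ising spins this produces chaotic pairs in the sense of Newman and Stein \cite{NS}. According to \cite[Section 3.2]{vES}, for Potts spins the pairs become $q(q-1)$-tuples of two-colour states, for every $m\geq2$. We ask how large the tuples can really be.

A ground state with $k$ colours belongs to a tuple of size $q!/(q-k)!$. Two facts about $k$ come from the literature on clustering. First, $k\leq m+1$ for generic patterns, see \cite{VWG} and compare \cite{KN}. Second, the infinite-volume variational problem is the propeller problem of Khot and Naor \cite{KN}. They solved it in the plane. It was solved in three dimensions in \cite{HJN}, and in all dimensions in the recent preprints \cite{O,H}. The optimum always consists of three sectors of $120$ degrees. So for $q\geq3$ and $m\geq2$ the two-colour states of \cite{vES} are not ground states in large volumes, and one would expect $q(q-1)(q-2)$-tuples.

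We show that for $q\geq5$ and $m\geq3$ this count fails too. For $q\geq4$ and $m\geq3$ the three sectors meet along an axis, and a few sites close to the axis take further colours. We call these sites the {\it core}. Its size has a negative binomial limit law with mean $2(m-2)/(3\sqrt3)$. In particular
\[
\lim_{N\to\infty}\bfP(\mbox{the ground states use exactly three colours})
=\left(\frac{3\sqrt3}{4+3\sqrt3}\right)^{(m-2)/2}.
\]
For three patterns this is about $0.752$. The core is itself a small Potts-Hopfield system, and we find the limit law of its couplings. It follows that almost surely every number of colours from $3$ to $\min(q,m+1)$ occurs in infinitely many volumes. Thus the general upper bound is attained, and for $q\geq5$ and $m\geq3$ even the {\it size} of the tuple depends chaotically on the volume. If $q$ is fixed and $m\to\infty$ after $N\to\infty$, the size is $q!$ with probability tending to one.

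The core consists of sites whose pattern vectors lie within a distance of order $N^{-1/2}$ from the axis. The axis depends on these same sites, and only fluctuations hold it in place. The main step is therefore to prove that changing a few sites turns the sectors by much less than $N^{-1/2}$. The closest result that we know is due to Rakhlin and Caponnetto \cite{RC}. It says that empirical $k$-means centres move by $o(1)$ when $o(\sqrt N)$ points are changed, which is too coarse for our purpose. Our estimate uses Gaussian integration by parts, in the manner of the overlap identities of spin glass theory (see \cite{C}). It bounds the gap between the best and the other solutions, as do the isolation lemmas of \cite{BV}. The selection of the orientation by a Gaussian process is the idea of \cite{BvEN}.

All our statements concern exact finite-volume ground states. For fixed $m$ the core has vanishing density, so local limits do not see it. We make no claim about positive temperatures. The law of the core is derived in Section \ref{ground}, many patterns are treated in Section \ref{many}, and the stability estimate is proved in Appendix \ref{app}.

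\section{Notations and definitions}

Let $\xi_1,\xi_2,\dots$ be independent vectors in $\R^m$ with the standard Gaussian law $\gamma=\gamma_m$. The coordinates of $\xi_i$ are the values of the $m$ patterns at site $i$. For $\sigma\in\{1,\dots,q\}^N$ define the class sums and their total by
\[
S_a=S_a(\sigma)=\sum_{i:\sigma_i=a}\xi_i,\qquad S=\sum_{i=1}^N\xi_i .
\]
The Hamiltonian of \cite{vES} is $H_N=-\En/N$, where
\[
\En(\sigma)=\sum_{i,j=1}^N\xi_i\cdot\xi_j\,\delta(\sigma_i,\sigma_j)=\sum_{a=1}^q|S_a(\sigma)|^2 .
\]
A ground state is a maximizer of $\En$. In the same way we speak of the $r$-colour ground states of any finite family of vectors $x_1,\dots,x_n$. They depend only on the matrix $\Gram(x_1,\dots,x_n)=(x_i\cdot x_j)$.

The value of $\En$ depends only on the partition into colour classes. For two different partitions the difference of the values is a nonzero polynomial in the vectors. So if the vectors have a joint density, the optimal partition is a.s.\ unique. Let $K_N$ be the number of its nonempty classes for $\xi_1,\dots,\xi_N$. The number of ground states is then
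\[
D_N=\frac{q!}{(q-K_N)!}.
\]

\begin{lemma}\label{elem}
Let $\sigma$ be a ground state of a finite family of vectors $x_i\in\R^m$.
\begin{enumerate}
\item[(a)] $x_i\cdot S_{\sigma_i}\geq x_i\cdot S_a$ for every site $i$ and every colour $a$, used or not.
\item[(b)] The restriction of $\sigma$ to the sites carrying any $r$ given colours is an $r$-colour ground state of those sites.
\item[(c)] If the optimal partition is unique, it has at most $m+1$ classes. It has at most $m$ if moreover all $x_i$ have a positive first coordinate.
\end{enumerate}
\end{lemma}

\pf{Proof}
These facts are standard, compare \cite{VWG}. Moving $i$ to a colour $a\neq\sigma_i$ changes $\En$ by $2x_i\cdot(S_a-S_{\sigma_i})+2|x_i|^2$, which gives (a). Part (b) holds because $\En$ is a sum over colours. Merging two classes changes $\En$ by $2S_a\cdot S_b$. So in (c) the sums of the nonempty classes have pairwise negative inner products, and such a set in $\R^m$ has at most $m+1$ elements. In the second case we can add minus the first basis vector to the set.
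\epf

We write $\ell=\ln N$, and ``w.h.p.'' means with probability tending to one. In Section \ref{ground} and the Appendix $m$ and $q$ are fixed, and $c,C$ are positive constants that may depend on them.

\section{Ground states}\label{ground}

We first describe the ground states to leading order. This settles the cases $m=2$ and $q=3$. Then we turn to the core.

\subsection{The three main colours}

Let $m\geq2$, $q\geq3$ and $\psi^\star=\sqrt{9/(8\pi)}$. We use the following result. The inequality in all dimensions is from \cite{O}. The statement with the equality case is \cite[Theorem 1.1 and Remark 1.2]{H}.

\medskip\noindent{\bf Propeller theorem.} {\it For every finite measurable partition $(B_a)$ of $\R^m$,
\[
\sum_a\Big|\int_{B_a}x\,d\gamma(x)\Big|^2\leq\frac{9}{8\pi}.
\]
Equality holds exactly when, up to null sets, rotations and relabelling, the partition consists of three planar sectors of $120$ degrees at the origin, each multiplied by $\R^{m-2}$.}

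\medskip
For $z=(z_1,\dots,z_q)\in(\R^m)^q$ put $|z|^2=\sum_a|z_a|^2$ and
\[
f_z(x)=\max_a z_a\cdot x,\qquad \Phi(z)=\sum_{i=1}^Nf_z(\xi_i),\qquad \psi(z)=\int f_z\,d\gamma .
\]
The normalized equilateral triangles form the compact set
\[
\M=\{u\in(\R^m)^3:\ u_1+u_2+u_3=0,\ |u_1|^2=|u_2|^2=|u_3|^2=1/3\}.
\]
Let $B_a$ be the set where $a$ is the first index maximizing $z_a\cdot x$. Then $\psi(z)=\sum_az_a\cdot\int_{B_a}x\,d\gamma$. By the Cauchy-Schwarz inequality and the propeller theorem, the maximum of $\psi$ on $|z|=1$ is $\psi^\star$. It is attained exactly at the permutations of $(u,0,\dots,0)$ with $u\in\M$.

\begin{lemma}\label{macro}
Let $m\geq2$ and $q\geq3$. Almost surely the colours of the ground states can be numbered so that the distance from $(S_1,S_2,S_3)/N$ to $\psi^\star\M$ tends to zero, and $S_a/N\to0$ for $a\geq4$.
\end{lemma}

\pf{Proof}
We have $\Phi(z)=\max_\sigma\sum_az_a\cdot S_a(\sigma)$. So for a ground state the vector $(S_a)_a/\sqrt{\En}$ maximizes $\Phi$ on the unit sphere, and the maximum is $\sqrt{\En}$. Since $|f_z(x)-f_{z'}(x)|\leq|x||z-z'|$, the strong law of large numbers gives
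\begin{equation}\label{ulln}
\sup_{|z|=1}|\Phi(z)/N-\psi(z)|\to0\quad\mbox{a.s.}
\end{equation}
Hence $\sqrt{\En}/N\to\psi^\star$, and the maximizers of $\Phi$ approach those of $\psi$.
\epf

For comparison, the two-colour states of \cite{vES} have $\En/N^2\to1/\pi<9/(8\pi)$. Together with lemma \ref{elem}(c) we obtain that a.s., for all large $N$,
\begin{equation}\label{range}
3\leq K_N\leq\min(q,m+1).
\end{equation}
If $m=2$ or $q=3$, it follows that $D_N=q(q-1)(q-2)$ eventually.

\subsection{Ground states for 3 or more patterns}

Now let $m\geq3$ and $q\geq4$. Number the colours so that $|S_1|\geq|S_2|\geq\cdots$, and define the core as $R_N=\{i:\sigma_i\geq4\}$. Put
\[
d=m-2,\qquad \kappa=\frac{2}{3\sqrt3},\qquad p=\frac{2\kappa}{1+2\kappa}=\frac4{4+3\sqrt3}.
\]
Let $\nu$ be a Poisson variable with random parameter $\kappa\chi^2_d$, where $\chi^2_d$ is chi-square with $d$ degrees of freedom. Its law is negative binomial:
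\[
\bfP(\nu=n)=\frac{\Gamma(n+d/2)}{n!\,\Gamma(d/2)}\,p^n(1-p)^{d/2},\qquad n=0,1,\dots
\]
Independently, let $y_1,y_2,\dots$ be i.i.d.\ in $\R^d$ with law $2\max(y^1,0)^2\,d\gamma_d(y)$, where $y^1$ is the first coordinate.

\begin{theorem}\label{core}
Fix $m\geq3$ and $q\geq4$. As $N\to\infty$,
\[
\Big(|R_N|,\ (\xi_i\cdot\xi_j)_{i,j\in R_N}\Big)\stackrel{\mathcal D}{\longrightarrow}\Big(\nu,\ \Gram(y_1,\dots,y_\nu)\Big),
\]
where $R_N$ is listed in increasing order. Jointly with this, the partition of $R_N$ into colour classes converges in law to the optimal $(q-3)$-colour partition of $y_1,\dots,y_\nu$. In particular $K_N$ converges in law to $K_\infty$, defined as $3$ plus the number of classes of that partition.
\end{theorem}

\begin{theorem}\label{count}
Fix $m\geq3$ and $q\geq4$. Then $\bfP(K_\infty=3)=(1-p)^{(m-2)/2}$, and $\bfP(K_\infty=k)>0$ exactly for $3\leq k\leq\min(q,m+1)$. Almost surely $K_N$ takes each of these values infinitely often. The set of limit points of $D_N$ is a.s.
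\[
\Big\{\frac{q!}{(q-k)!}:\ 3\leq k\leq\min(q,m+1)\Big\}.
\]
\end{theorem}

This set has more than one element exactly when $q\geq5$.

We will locate the core by means of the three-colour model. For a finite family $\omega$ of vectors, let $V_1,V_2,V_3$ be the class sums of a three-colour ground state, and let $S(\omega)$ be their total. Put $T_a(\omega)=V_a-S(\omega)/3$ and
\[
t(\omega)=\frac{T(\omega)}N,\qquad s(\omega)=\frac{S(\omega)}{\sqrt N},
\]
\begin{equation}\label{h}
h_\omega(x)=\frac1{\sqrt N}\max_{a\leq3}x\cdot V_a=\sqrt Nf_{t(\omega)}(x)+\frac13\,x\cdot s(\omega).
\end{equation}
We keep the normalization $N$ when $\omega$ has slightly fewer than $N$ members. Write $\omega_N=(\xi_1,\dots,\xi_N)$, $t_N=t(\omega_N)$ and $s_N=s(\omega_N)$. A vector $x$ with $h_\omega(x)<0$ is repelled by all three classes.

The three-colour model has a variational formula on the sphere
\[
\Sigma=\{z\in(\R^m)^3:\ z_1+z_2+z_3=0,\ |z|=1\}.
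\]
Put $\Phi_\omega(z)=\sum_{x\in\omega}f_z(x)$. A three-colouring with centred class sums $T$ has $\En=|T|^2+|S(\omega)|^2/3$. For $z\in\Sigma$, $\Phi_\omega(z)$ is the maximum of $\sum_az_a\cdot T_a$ over all three-colourings. Therefore $z(\omega)=T(\omega)/|T(\omega)|$ maximizes $\Phi_\omega$ on $\Sigma$, the maximum is $|T(\omega)|$, and
\begin{equation}\label{quad}
\Phi_\omega(z)\geq|T(\omega)|\Big(1-\frac12|z-z(\omega)|^2\Big),\qquad z\in\Sigma .
\end{equation}

Call $\omega$ {\it $(w,\eta)$-stable} if the following holds. Whenever $\omega'$ arises from $\omega$ by deleting and inserting vectors whose lengths add up to at most $w$, the class sums of any three-colour ground states of $\omega$ and $\omega'$ differ by at most $\eta$ each, after relabelling. Theorem \ref{stable} in the Appendix says that $\omega_N$ is $(N^{1/25},N^{2/5})$-stable w.h.p.

Finally, let $\T$ be the set of triples in $\R^m$ that have sum zero and span a plane. For $t\in\T$ let $\alpha(t)$ be the area of the triangle $\{f_t\leq1\}$ in that plane. For $s\in\R^m$ let $s_\perp$ be the component orthogonal to the plane, and put
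\[
\lambda(t,s)=\frac{\alpha(t)\,|s_\perp|^2}{36\pi}.
\]
This is a continuous function on $\T\times\R^m$. We need three lemmas.

\begin{lemma}\label{small}
W.h.p.\ $\sum_{i\in R_N}|\xi_i|\leq C\ell^2$.
\end{lemma}

\begin{lemma}\label{select}
$\lambda(t_N,s_N)$ converges in law to $\kappa\chi^2_d$.
\end{lemma}

\begin{lemma}\label{zone}
Let $\epsilon_N\to0$, and for $(t,s)\in\T\times\R^m$ put
\begin{align*}
B^+&=\{x:\ \sqrt Nf_t(x)+x\cdot s/3<2\epsilon_N|x|\},\\
B^-&=\{x:\ \sqrt Nf_t(x)+x\cdot s/3<-2\epsilon_N|x|,\ |x|\leq\ell\}.
\end{align*}
Let $g$ be a bounded continuous function of a $k\times k$ matrix, and put $\bar g=\bfE g(\Gram(y_1,\dots,y_k))$. Then for either sign, uniformly on compact subsets of $\T\times\R^m$,
\[
N^k\int_{(B^\pm)^k}g(\Gram(x_1,\dots,x_k))\,d\gamma^{\otimes k}\to\lambda(t,s)^k\,\bar g .
\]
\end{lemma}

\pf{Proof of lemma \ref{small}}
We may assume $\max_i|\xi_i|\leq\ell$ and $|S|^2\leq N\ell$. Put $W=\sum_{a\geq4}|S_a|$, which is $o(N)$ by lemma \ref{macro}. Let $\bar S=(S_1+S_2+S_3)/3$, so that $|\bar S|\leq|S|+W$. The vectors $S_a-\bar S$, $a\leq3$, form a centred and nearly equilateral triangle of size of order $N$. If $P$ is the projection on its plane, then
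\[
\max_{a\leq3}x\cdot(S_a-\bar S)\geq cN|Px| .
\]
For $i\in R_N$, lemma \ref{elem}(a) gives $\max_{a\leq3}\xi_i\cdot S_a\leq W|\xi_i|$. Hence
\[
|P\xi_i|\leq\theta|\xi_i|\quad\mbox{for all }i\in R_N,\qquad\mbox{with }\theta=C(W+|S|)/N .
\]
Consider the sets $A=\{x:|Px|\leq\theta|x|,\ |x|>r\}$ for all rank two orthogonal projections $P$ and all $\theta,r\geq0$. Length and direction of a Gaussian vector are independent, so $\gamma(A)\leq C\theta^2\gamma(|x|>r)$. The sets are defined by two quadratic inequalities, so they form a Vapnik-Chervonenkis class. For such a class the relative deviation inequality \cite[Theorem 5.1]{BBL} implies that w.h.p.\ every member $A$ contains at most $2N\gamma(A)+C\ell$ of the $\xi_i$. Integrating over $0\leq r\leq\ell$ we get
\[
W\leq\sum_{i\in R_N}|\xi_i|\leq CN\theta^2+C\ell^2\leq C\,\frac{W^2}N+C\ell^2 .
\]
Since $W=o(N)$, this gives first $W\leq C\ell^2$ and then the lemma.
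\epf

\pf{Proof of lemma \ref{select}}
Put $G_N=(\Phi-N\psi)/\sqrt N$ on $\Sigma$. The functions $f_z$ are Lipschitz in a finite-dimensional parameter, with a square integrable Lipschitz constant. By the functional central limit theorem for such classes \cite[Example 19.7]{vdV}, $(G_N,s_N)$ converges in law in $C(\Sigma)\times\R^m$ to a centred Gaussian pair $(G,s)$, and $s$ has law $\gamma$. For $u\in\M$,
\[
\bfE[G(u)s]=\int xf_u(x)\,d\gamma=\int\nabla f_u\,d\gamma=\frac13(u_1+u_2+u_3)=0 .
\]
So $s$ is independent of the restriction of $G$ to $\M$.

If $u,u'\in\M$ are not permutations of each other, then $f_u-f_{u'}$ is not constant, and $G(u)-G(u')$ has positive variance. A continuous Gaussian process on a compact metric space whose increments all have positive variance a.s.\ has only one maximizer \cite[Lemma 2.6]{KP}. Thus $G$ has a unique maximizer on $\M$, up to relabelling.

Let $z_N=z(\omega_N)$. For $u\in\M$ we have $\Phi(z_N)\geq\Phi(u)$ and $\psi(z_N)\leq\psi(u)$. Hence $G_N(z_N)\geq\max_\M G_N$. Also $z_N$ approaches $\M$, by lemma \ref{macro} for three colours. So in every subsequential limit $(G,s,z)$ of $(G_N,s_N,z_N)$, the point $z$ maximizes $G$ on $\M$. Its plane is therefore independent of $s$, and $|(s_N)_\perp|^2$ converges in law to $\chi^2_d$.

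Finally, $t_N$ approaches $\psi^\star\M$, where $|t_a|^2=3/(8\pi)$. There the triangle $\{f_t\leq1\}$ is equilateral with inradius $1/|t_a|$. Its area is $3\sqrt3/|t_a|^2=8\sqrt3\,\pi$, and $8\sqrt3/36=\kappa$.
\epf

\pf{Proof of lemma \ref{zone}}
It is enough to prove the convergence along any sequence of parameters that tends to a point $(t,s)\in\T\times\R^m$. By rotation invariance we may assume that all the triples span the same plane. Write $x=x'/\sqrt N+y$, with $x'$ in this plane and $y$ orthogonal to it. Then
\[
N\,d\gamma(x)=\frac1{2\pi}e^{-|x'|^2/(2N)}\,dx'\,d\gamma_d(y).
\]
Since $f_t(x')\geq c|x'|$ along the sequence, for large $N$ the sets $B^\pm$ lie in $\{|x'|\leq C|y|\}$. This set has finite measure for $dx'\,d\gamma_d(y)$. The indicators of $B^\pm$ converge a.e.\ to the indicator of $\{f_t(x')<-y\cdot s/3\}$, and $x$ converges to $y$. We apply dominated convergence and integrate over $x'$. Each of the $k$ variables is then integrated against
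\[
\frac{\alpha(t)}{18\pi}\max(-y\cdot s_\perp,0)^2\,d\gamma_d(y).
\]
If the first coordinate axis is taken along $-s_\perp$, this is $\lambda(t,s)$ times the law of $y_1$. If $s_\perp=0$, both vanish.
\epf

\pf{Proof of theorem \ref{core}}
Put $w=N^{1/30}$, $\eta=N^{2/5}$, $\epsilon_N=N^{-1/11}$ and
\[
R^\pm=\{i\leq N:\ h_{\omega_N}(\xi_i)<\pm\epsilon_N|\xi_i|\}.
\]

{\it Step 1: w.h.p.\ $R^-\subset R_N\subset R^+$.} By lemma \ref{elem}(b), $S_1,S_2,S_3$ are the class sums of a three-colour ground state of $\omega_N$ with the core deleted. By lemma \ref{small} and theorem \ref{stable} they are w.h.p.\ within $\eta$ of those of $\omega_N$, and $|S_a|\leq C\ell^2$ for $a\geq4$. By lemma \ref{elem}(a), the quantity $\max_{a\leq3}\xi_i\cdot S_a$ is at most $C\ell^2|\xi_i|$ for $i\in R_N$. For $i\notin R_N$ it is at least $\xi_i\cdot S_4\geq-C\ell^2|\xi_i|$. Since $\eta+C\ell^2<\epsilon_N\sqrt N$ for large $N$, both inclusions follow.

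\medskip
{\it Step 2: factorial moments.} Let $\G$ be the event that $\omega_N$ is $(w,2\eta)$-stable and $\max_i|\xi_i|\leq\ell$. It is symmetric in the sites and holds w.h.p. Let $\varphi:\T\times\R^m\to[0,1]$ be continuous, compactly supported and invariant under relabelling. We extend it by zero to degenerate triples. Write $\varphi_N=\varphi(t_N,s_N)$ and $\lambda_N=\lambda(t_N,s_N)$. We claim that for $k\geq0$ and $g\geq0$ as in lemma \ref{zone}, and for either sign,
\begin{equation}\label{mom}
\bfE\Big[\one_\G\,\varphi_N\sum_{\substack{i_1,\dots,i_k\in R^\pm\\ \rm distinct}}g(\Gram(\xi_{i_1},\dots,\xi_{i_k}))\Big]=\bfE[\varphi_N\lambda_N^k]\,\bar g+o(1).
\end{equation}
By symmetry the left side is $N(N-1)\cdots(N-k+1)$ times the contribution of the last $k$ sites. Let $\omega^-=(\xi_1,\dots,\xi_{N-k})$. Let $B^\pm$, $\varphi^-$ and $\lambda^-$ be formed with $t(\omega^-)$ and $s(\omega^-)$. The last $k$ vectors are independent of $\omega^-$.

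For large $N$ we have $k\ell\leq w$. So on $\G$ the class sums of $\omega_N$ and $\omega^-$ differ by at most $2\eta$, and their totals by at most $k\ell$. By (\ref{h}),
\begin{equation}\label{close}
|h_{\omega_N}(x)-h_{\omega^-}(x)|\leq\epsilon_N|x|\quad\mbox{for all }x .
\end{equation}
Also $|\varphi_N-\varphi^-|\leq o(1)\one_F$ on $\G$. Here the $o(1)$ is deterministic, and $F$ is the event that $(t(\omega^-),s(\omega^-))$ lies in a fixed compact neighbourhood of the support of $\varphi$ in $\T\times\R^m$.

For the upper bound, suppose that $\G$ holds and the last $k$ sites are in $R^+$. By (\ref{close}) their vectors are in $B^+$. Conditioning on $\omega^-$ and using lemma \ref{zone}, we bound the left side of (\ref{mom}) by $\bfE[\varphi^-(\lambda^-)^k]\,\bar g+o(1)$.

For the lower bound, let $\G^-$ be the event that $\omega^-$ is $(2w,\eta)$-stable and all its vectors have length at most $\ell$. It depends only on $\omega^-$, and it holds w.h.p.\ by theorem \ref{stable}. Suppose that $\G^-$ holds and the last $k$ vectors are in $B^-$. Every change of $\omega_N$ of total length at most $w$ is then a change of $\omega^-$ of total length at most $2w$. So $\G$ holds by the triangle inequality, and by (\ref{close}) the last $k$ sites are in $R^-$. Lemma \ref{zone} gives the lower bound $\bfE[\one_{\G^-}\varphi^-(\lambda^-)^k]\,\bar g-o(1)$.

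The function $\varphi\lambda^k$ is bounded and uniformly continuous, and $\G\cap\G^-$ holds w.h.p. So both bounds equal the right side of (\ref{mom}).

\medskip
{\it Step 3: the limit law.} For integers $n'\geq n$ the partial sums of $\sum_j(-1)^j\binom{n'-n}{j}$ lie alternately above and below $\one_{\{n'=n\}}$. Take $n'=|R^\pm|$, multiply by the sum of $g$ over distinct $n$-tuples, and apply (\ref{mom}) with $k=n+j$. Since $\lambda$ is bounded on the support of $\varphi$, the resulting series converges uniformly. On $\{|R^\pm|=n\}$ the $n!$ orderings contribute equally to the expectation, by symmetry. Hence
\[
\bfE\Big[\one_\G\,\varphi_N\one_{\{|R^\pm|=n\}}\,g\big((\xi_i\cdot\xi_j)_{i,j\in R^\pm}\big)\Big]=\bfE\Big[\varphi_N\,e^{-\lambda_N}\frac{\lambda_N^n}{n!}\Big]\bar g+o(1).
\]
As $t_N$ approaches $\psi^\star\M$ and $s_N$ has law $\gamma$, we can choose $\varphi$ with $\liminf\bfE\varphi_N$ arbitrarily close to $1$. We may therefore remove $\one_\G$ and $\varphi_N$. By lemma \ref{select} the limit is $\bfP(\nu=n)\,\bar g$.

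This proves the first assertion with $R^+$ or $R^-$ in place of $R_N$. These two sets are nested and their sizes have the same limit law, so they coincide w.h.p. By Step 1 they then equal $R_N$.

\medskip
{\it Step 4: the colours.} By lemma \ref{elem}(b) the core carries its optimal $(q-3)$-colour partition. The optimal partition is a locally constant function of the Gram matrix wherever it is unique, and for $y_1,\dots,y_\nu$ it is a.s.\ unique. The continuous mapping theorem concludes the proof.
\epf

\pf{Proof of theorem \ref{count}}
We have $K_\infty=3$ exactly when $\nu=0$. By lemma \ref{elem}(c), $K_\infty-3\leq\min(q-3,d)$. Let $1\leq j\leq\min(q-3,d)$, and let $e_1,\dots,e_j$ be orthonormal in $\R^d$, with sum $e$. The vectors $e_i-e/(2j)$ have pairwise inner products $-3/(4j)$, and inner product $1/2$ with $e$. Rotate $e$ to the first axis. We see that with positive probability $\nu=j$ and $y_1,\dots,y_j$ have pairwise negative inner products. In that case they receive $j$ different colours, so $\bfP(K_\infty=3+j)>0$.

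For each $k$ in the stated range, the event that $K_N=k$ infinitely often has probability at least $\lim_N\bfP(K_N=k)>0$. It is invariant under finite permutations of the $\xi_i$. By the Hewitt-Savage law it has probability one. Other values are excluded for large $N$ by (\ref{range}).
\epf

\section{Many patterns}\label{many}

For large $m$ the core has about $\kappa m\approx0.385\,m$ sites. It is thus a Potts-Hopfield system with more patterns than sites. We show that such a system uses all the colours it is offered.

\begin{theorem}\label{full}
For every $q\geq4$ there is $c_q>0$ such that
\[
\lim_{m\to\infty}\lim_{N\to\infty}\bfP(\mbox{each colour occupies at least $c_qm$ sites in the ground states})=1 .
\]
In particular $\lim_{m\to\infty}\lim_{N\to\infty}\bfP(D_N=q!)=1$.
\end{theorem}

\begin{lemma}\label{allcol}
Let $y_i=(\zeta_i,g_i)\in\R\times\R^D$, $i\leq n$. Assume that the $\zeta_i$ have a fixed law with finite second moment, that the $g_i$ are standard Gaussian, and that all these variables are independent. Let $n\to\infty$ with $n/D$ in a fixed compact subinterval of $(0,1)$. Then for every $r\geq1$ there is $p_r>0$ such that w.h.p.\ each colour occupies at least $p_rn$ sites in the $r$-colour ground states.
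\end{lemma}

\pf{Proof of lemma \ref{allcol}}
Let $Y$ be the matrix with columns $y_i$, and let $\En_r(Y)$ be the maximum of $\En$ with $r$ colours. For $n'\leq D$, the singular values of a standard Gaussian $D\times n'$ matrix lie within $\sqrt{n'}+u$ of $\sqrt D$, with probability at least $1-2e^{-u^2/2}$ \cite[Theorem II.13]{DS}. So w.h.p.\ the operator norm satisfies $\|Y\|^2\leq Cn$. A class $A$ then has a sum of length at most $(Cn|A|)^{1/2}$.

We use induction on $r$, starting from $p_1=1$. Assume the statement for $r$. It suffices to show that w.h.p.
\begin{equation}\label{gain}
\En_{r+1}(Y)\geq\En_r(Y)+cn^2
\end{equation}
for some $c>0$. Indeed, merging a possibly empty class $A$ of an $(r+1)$-colour ground state with another class loses at most $2Cn^{3/2}|A|^{1/2}$. By (\ref{gain}) it must lose at least $cn^2$.

Let $J$ consist of the last $\lfloor\epsilon n\rfloor$ sites and $I$ of the others, with $\epsilon$ to be chosen. Take the shortest solution $v_0\in\R^D$ of the equations $v_0\cdot g_i=-1$, $i\in I$. By the lower bound on the singular values, w.h.p.\ $|v_0|\leq1/c_0$, with $c_0>0$ independent of $\epsilon$. The unit vector $v=(0,v_0/|v_0|)$ then satisfies $v\cdot y_i\leq-c_0$ for all $i\in I$.

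Given the vectors in $I$, the marks $\beta_i=v\cdot y_i$, $i\in J$, are independent standard Gaussians. They are also independent of the components orthogonal to $v$. W.h.p.\ $\sum_J|\beta_i|\leq\epsilon n$. Let $\sigma$ be an $r$-colour ground state of $Y$. We fix $\epsilon$ so small that, by the induction hypothesis, w.h.p.\ all its class sums satisfy
\begin{equation}\label{neg}
v\cdot S_a\leq-c_0(p_r-\epsilon)n+\epsilon n\leq-\frac12c_0p_rn .
\end{equation}

Let $L>0$ be a constant, $B=\{i\in J:\beta_i>L\}$ and $\pi_L=\bfP(\beta_i>L)$. Form $Y'$ by replacing each mark $\beta_i$, $i\in B$, by an independent standard Gaussian $\beta_i'$ conditioned to be at most $L$. The mark of a site of $J$ in $Y'$ has the same law whether or not the site is in $B$. Therefore $B$ is independent of $Y'$.

By the law of large numbers, w.h.p.\ $\sum_B(\beta_i-\beta_i')\geq\epsilon\pi_LLn$. We evaluate $\sigma$ on $Y'$, and use (\ref{neg}) and the convexity of the squared norm:
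\begin{equation}\label{first}
\En_r(Y')\geq\En_r(Y)+2\sum_{i\in B}(\beta_i'-\beta_i)\,v\cdot S_{\sigma_i}\geq\En_r(Y)+c_0p_r\epsilon\pi_LLn^2 .
\end{equation}

Next let $\tau$ be an $r$-colour ground state of $Y'$, with class sums $S_a'$, and put $h_i=y_i'\cdot S'_{\tau_i}$. Give all sites of $B$ the colour $r+1$, keep $\tau$ elsewhere, and evaluate this colouring on $Y$. As $Y$ and $Y'$ agree outside $B$, convexity gives
\begin{equation}\label{second}
\En_{r+1}(Y)\geq\En_r(Y')-2\sum_{i\in B}h_i .
\end{equation}
W.h.p.\ $\|Y'-Y\|^2=\sum_B(\beta_i-\beta_i')^2\leq Cn$, with $C$ independent of $L$. Hence
\[
\sum_ih_i^2\leq\|Y'\|^2\sum_a|S_a'|^2\leq\|Y'\|^4n\leq C_1^2n^3,
\]
with $C_1$ independent of $L$. Given such a $Y'$, the sum $\sum_Bh_i$ has mean $\pi_L\sum_Jh_i\leq C_1\pi_Ln^2$ and variance at most $C_1^2n^3$. So it is w.h.p.\ at most $2C_1\pi_Ln^2$. Combining (\ref{first}) and (\ref{second}) we get
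\[
\En_{r+1}(Y)-\En_r(Y)\geq\pi_L(c_0p_r\epsilon L-4C_1)\,n^2 .
\]
A large enough $L$ gives (\ref{gain}).
\epf

\pf{Proof of theorem \ref{full}}
For fixed $m$, a class $A$ with sum $S_a$ satisfies $|S_a|^2\leq|A|\sum_i|\xi_i|^2$. By lemma \ref{macro} the three main classes therefore have sizes of order $N$. By theorem \ref{core} the inner limit is the probability that each of the $q-3$ colours occupies at least $c_qm$ sites in the ground states of $y_1,\dots,y_\nu$. The variable $\nu$ is independent of the $y_i$, with mean $\kappa d$ and variance $O(d)$. So $\nu/(m-3)\in[1/3,1/2]$ with probability tending to one as $m\to\infty$. Now apply lemma \ref{allcol} with $n=\nu$, $D=m-3$ and $r=q-3$.
\epf

With $\zeta_i=0$, lemma \ref{allcol} also applies to the original model when $m/N$ tends to a limit in $(1,\infty)$. In that regime w.h.p.\ all $q$ colours have positive density and $D_N=q!$. We do not treat general growth of $m$ with $m\leq N$.

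\appendix
\section{Stability of the stochastic symmetry breaking for three colours}\label{app}

In this Appendix we show that the orientation selected by the disorder hardly reacts to a change of a few sites. What matters is that the exponent $2/5$ is smaller than $1/2$. Of Section \ref{ground} we use only the description of the maximizers of $\psi$, the limit (\ref{ulln}), and the variational formula with (\ref{quad}).

\begin{theorem}\label{stable}
For fixed $m\geq2$, the family $(\xi_1,\dots,\xi_N)$ is $(N^{1/25},N^{2/5})$-stable w.h.p.
\end{theorem}

For $b,z\in\Sigma$ let $\dist(b,z)$ be the minimum of $|b-z|$ over the six relabellings of $z$. Then
\begin{equation}\label{lip}
|f_b(x)-f_z(x)|\leq|x|\dist(b,z).
\end{equation}
Let $\U$ be the closed $r_0$-neighbourhood of $\M$ in $\Sigma$. The theorem follows from two lemmas.

\begin{lemma}\label{geom}
If $r_0$ is small enough, then for all $b,z\in\U$,
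\[
\int|\nabla f_b-\nabla f_z|\,d\gamma\leq C\dist(b,z),\qquad
\int\nabla f_b\cdot(\nabla f_b-\nabla f_z)\,d\gamma\geq c\dist(b,z).
\]
\end{lemma}

The lower bound is linear in the distance because $\nabla f_z$ jumps across the walls between the sectors. Fix such an $r_0$, and put $\rho=N^{-4/5}$ and $L=N^{1/20}$. Let $Z$ be a deterministic maximal subset of $\U$ whose points are at least $\rho$ apart for $\dist$. Then $|Z|\leq C\rho^{-2m}$, and every point of $\U$ is within $\rho$ of $Z$.

\begin{lemma}\label{gap}
W.h.p.\ there is $b^\star\in Z$ such that $\Phi(b^\star)-\Phi(z)\geq L\dist(b^\star,z)$ for all $z\in Z$.
\end{lemma}

\pf{Proof of lemma \ref{geom}}
The triangles in $\M$ have sides of length $1$. We first work in a fixed closed neighbourhood of $\M$ in which all side lengths lie between $3/4$ and $5/4$. The constants refer to this neighbourhood, and $r_0$ is chosen at the end. Relabel $z$ so that $\delta=\dist(b,z)$ equals $|b-z|$.

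For a.e.\ $x$ we have $\nabla f_z(x)=z_{a_z(x)}$, where $a_z(x)$ is the colour maximizing $z_a\cdot x$. Put $\Delta=\gamma(a_z\neq a_b)$. For each pair of colours $a,a'$, consider the double wedge on which $(z_a-z_{a'})\cdot x$ and $(b_a-b_{a'})\cdot x$ have opposite signs. Its measure is $1/\pi$ times the angle between these two sides. Let $\theta$ be the largest of the three angles.

The set $\{a_z\neq a_b\}$ is covered by the three double wedges. On the double wedge of a pair, $a_z(x)=a_b(x)$ is possible only if both equal the third colour. This cannot happen at both $x$ and $-x$. Hence
\[
\frac{\theta}{2\pi}\leq\Delta\leq\frac{3\theta}\pi .
\]
The directions of the sides are Lipschitz functions of $z$. Conversely, by the law of sines, a centred and normalized triangle in our neighbourhood is a Lipschitz function of the directions of its sides. Thus
\begin{equation}\label{delta}
c|b-z|\leq\Delta\leq C|b-z|,
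\end{equation}
and this holds for any labelling. The first assertion follows, since the integrand is at most $\delta$ where the colours agree and at most $2$ elsewhere.

Next we show that
\[
\int|\nabla f_b-\nabla f_z|^2\,d\gamma\geq c_1\delta .
\]
If $\delta\leq1/4$, the integrand is at least $1/4$ where the colours differ, and we use (\ref{delta}). For $\delta\geq1/4$ we use compactness: the integral is continuous in $(b,z)$, and it vanishes only if the two triangles have the same vertices.

Put $Q(z)=\int|\nabla f_z|^2d\gamma$ and $p_a(z)=\gamma(a_z=a)$. As $\sum_ap_a=\sum_a|z_a|^2=1$,
\[
Q(z)=\frac13+\sum_{a=1}^3\Big(p_a(z)-\frac13\Big)\Big(|z_a|^2-\frac13\Big).
\]
Both factors are Lipschitz, the first by (\ref{delta}), and both vanish on $\M$. So $|Q(b)-Q(z)|\leq Cr_0\delta$ on $\U$. Therefore
\[
2\int\nabla f_b\cdot(\nabla f_b-\nabla f_z)\,d\gamma=\int|\nabla f_b-\nabla f_z|^2d\gamma+Q(b)-Q(z)\geq(c_1-Cr_0)\,\delta,
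\]
and we take $r_0$ small.
\epf

\pf{Proof of lemma \ref{gap}}
Fix a smooth probability density on the unit ball of $\R^m$, and rescale it to radius $\epsilon\rho$. For $b\in Z$ let $v_b$ be its convolution with $\nabla f_b$. Then $|v_b|\leq1$ and $|\dv v_b|\leq C/(\epsilon\rho)$. Outside the $\epsilon\rho$-neighbourhood of three hyperplanes we have $v_b=\nabla f_b$ and $\dv v_b=0$. This neighbourhood has measure at most $C\epsilon\rho$.

Distinct points $b,z\in Z$ have $\dist(b,z)\geq\rho$. So by lemma \ref{geom} we can fix $\epsilon>0$ and $c_2>0$, independent of $N$, such that $v_b\cdot(\nabla f_b-\nabla f_z)$ has mean at least $2c_2\dist(b,z)$ under $\gamma$. This function is bounded by $2$, and its second moment is at most $C\dist(b,z)$. Let $\Omega$ be the event that
\[
X_{bz}=\sum_{i=1}^Nv_b(\xi_i)\cdot(\nabla f_b-\nabla f_z)(\xi_i)\geq c_2N\dist(b,z)\quad\mbox{for all distinct }b,z\in Z .
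\]
By Bernstein's inequality $\bfP(\Omega^c)\leq|Z|^2e^{-cN\rho}$, and $N\rho=N^{1/5}$.

Define also
\[
W_b=\sum_{i=1}^N\big(\xi_i\cdot v_b(\xi_i)-\dv v_b(\xi_i)\big).
\]
The summands have mean zero by integration by parts. Their first part is bounded by $|\xi_i|$ and so is sub-Gaussian. Their second part is bounded by $C/\rho$ and has second moment at most $C/\rho$. We centre the two parts separately and use the sub-Gaussian and Bernstein tail bounds. Since $\ln|Z|\leq C\ell$, this gives
\begin{equation}\label{maxW}
\bfE\max_{b\in Z}|W_b|\leq C\Big(\sqrt{N\ell/\rho}+\ell/\rho\Big)\leq C\sqrt{N\ell/\rho}.
\end{equation}

Now put
\[
\Gamma_b=\min_{z\in Z\setminus\{b\}}\frac{\Phi(b)-\Phi(z)}{\dist(b,z)},\qquad\Gamma=\max_{b\in Z}\Gamma_b\geq0 .
\]
We have to show that $\Gamma\geq L$ w.h.p. At most one $b$ has $\Gamma_b>0$. Each $\Gamma_b$ is a Lipschitz, piecewise linear function of $(\xi_1,\dots,\xi_N)$. Its derivative
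\[
\partial_b\Gamma_b=\sum_iv_b(\xi_i)\cdot\nabla_{\xi_i}\Gamma_b
\]
is a.e.\ equal to one of the ratios $X_{bz}/\dist(b,z)$. It is therefore at least $c_2N$ on $\Omega$, and always at least $-2N/\rho$. The gradient of a Lipschitz function vanishes a.e.\ on each level set, so $\Omega\cap\{\Gamma=0\}$ is a null set.

Let $\phi(u)=\min(\max(u,0),L)$. Gaussian integration by parts in $\R^{mN}$ gives
\[
\bfE\big[\one_{\{0<\Gamma_b<L\}}\,\partial_b\Gamma_b\big]=\bfE\big[\phi(\Gamma_b)W_b\big].
\]
We sum over $b\in Z$. For each realization, at most one term on each side is nonzero. Hence
\[
c_2N\,\bfP(\Omega,\ \Gamma<L)\leq L\,\bfE\max_b|W_b|+\frac{2N}\rho\,\bfP(\Omega^c).
\]
By (\ref{maxW}),
\[
\bfP(\Gamma<L)\leq CL\sqrt{\frac{\ell}{N\rho}}+o(1)=CN^{-1/20}\sqrt\ell+o(1),
\]
which tends to zero.
\epf

\pf{Proof of theorem \ref{stable}}
Let $\omega'$ arise from $\omega_N$ by deleting and inserting vectors of total length at most $N^{1/25}$. For large $N$ this is at most $L/2$. On $\Sigma$ the function $\Phi_{\omega'}-\Phi$ is then bounded by $L/2$, and by (\ref{lip}) it is $L/2$-Lipschitz for $\dist$.

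The maximum of $\psi$ on $\Sigma$ is $\psi^\star<1$, and it is attained only on $\M$. So by (\ref{ulln}), w.h.p.\ we have $0<|T(\omega')|\leq N$ and $z(\omega')\in\U$, for all such $\omega'$ and all their three-colour ground states at once. Assume this, and the conclusion of lemma \ref{gap}.

Choose $b\in Z$ with $\dist(b,z(\omega'))\leq\rho$. By (\ref{quad}),
\[
\Phi_{\omega'}(b)\geq|T(\omega')|-\frac12N\rho^2\geq\Phi_{\omega'}(b^\star)-\frac12N\rho^2 .
\]
On the other hand, lemma \ref{gap} and the Lipschitz bound give
\[
\Phi_{\omega'}(b^\star)-\Phi_{\omega'}(b)\geq\frac L2\dist(b^\star,b).
\]
Therefore
\[
\dist(z(\omega'),b^\star)\leq\rho+N\rho^2/L\leq2N^{-13/20}.
\]
This applies to $\omega_N$ itself as well, so $\dist(z(\omega'),z(\omega_N))\leq4N^{-13/20}$. The class sums are $V_a=|T|z_a+S/3$, and both $|T|$ and $S$ change by at most $L/2$. After relabelling, each class sum thus changes by at most $4N^{7/20}+L$. For large $N$ this is less than $N^{2/5}$.
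\epf

\end{document}
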